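# Minimization of Transformed $L_1$ Penalty: Exact Phase Transition at Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $M\times N$ Gaussian sensing matrix and a signal with a fixed fraction of non-zero entries, $l_1$ minimization begins to succeed at a known value of $M/N$. For non-convex penalties such as the transformed $l_1$ (TL1) penalty and $l_p$ with $0<p<1$, this value has been approached through one-sided bounds and replica predictions. We determine it exactly, for every TL1 parameter, every $p$, and every signal distribution with finite variance. We also determine the exact threshold at which $l_p$ minimization recovers all sparse vectors simultaneously. The answers come from a variational formula of Parisi type, in which the penalty enters through its scalar thresholding problem. The proof strengthens Gordon's escape theorem for arbitrary sets, and shows that the stronger form is exact for separable costs. When the thresholding function selected by Gordon's bound is discontinuous, as in the supercritical regime of TL1, that bound is strictly improved.

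**Keywords:** Transformed $l_1$ penalty, $l_p$ minimization, thresholding functions, compressed sensing, phase transition, Parisi formula.

## I. Introduction

Non-convex penalties are used in compressed sensing (CS) because they often recover a sparse signal from fewer measurements than $l_1$. Zhang and Xin [25] found the thresholding function of the TL1 penalty in closed form. It is continuous in a subcritical parameter regime and has a jump in a supercritical one. Their Gaussian experiments [24, 25] use sparsity levels and measurement numbers that are sizable fractions of the dimension. A basic question behind such experiments is how many measurements the TL1 model itself needs.

For $l_1$ the answer is the Donoho–Tanner curve [8, 9]. For convex penalties in general, Gordon's escape theorem [11] is sharp [2]. For $l_p$, Chartrand and Staneva [4] gave sufficient conditions, and Wang, Xu and Tang [23] obtained bounds that are sharp as $M/N\to1$. Stojnic [20] derived bounds at all ratios from Gordon's comparison and an exponential lifting of it.

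The replica method has been applied to $l_p$ [15, 26] and to SCAD and MCP [13, 19], including one step of symmetry breaking in [13]. These predictions are not rigorous for the global minimizer. The rigorous analysis of non-convex estimators in [22] assumes Lipschitz proximal maps. That of [16] allows jumps, and describes message passing iterates and their stationary points. To our knowledge, the exact transition at a general ratio $M/N$ was not known for TL1 or for any $p\in(0,1)$.

In this paper we compute the limiting minimum of a general separable cost over a sphere in the null space of the sensing matrix. The recovery thresholds follow from it. The formula is of the type proved for the Sherrington–Kirkpatrick model by Guerra [14] and Talagrand [21], and we borrow several tools from that theory:

- Panchenko's ultrametricity theorem [18];
- the cavity scheme of Aizenman, Sims and Starr [1];
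- interpolation in the number of constraints, due to Franz and Leone [10];
- the use of ultrametricity inside an interpolation, as in Mourrat [17], and the identification of a second overlap by a cavity computation, as in Chen and Mourrat [5].

For non-convex spin glasses these tools give a one-sided bound and a critical point, which need not match. Here they do match. The effect of one linear measurement has a closed form, and an elementary inequality for it (Lemma 4.1) replaces the convexity in Guerra's argument.

Section II states the model and the results. Section III collects facts on cascades and computes the effect of one measurement. Sections IV and V prove the two halves of the variational formula. Section VI derives the recovery thresholds, Section VII treats the supercritical regime, and Section VIII concludes. Routine estimates are in the appendices.

## II. Overview of the Model and Main Results

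Let $A$ be an $M\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, where $M/N\to\alpha\in(0,1)$. The signal $x^*\in\mathbb R^N$ is independent of $A$. Its entries are independent copies of a random variable $x$ with
$$\mathbb E x^2<\infty,\qquad \varepsilon:=\mathbb P(x\ne0)\in(0,1).$$
The penalty $\rho$ is either TL1, $\rho(s)=(a+1)|s|/(a+|s|)$ with $a>0$, or $\rho(s)=|s|^p$ with $0<p<1$. We study
$$\min_{x'}\ P(x')=\sum_i\rho(x'_i)\quad\text{s.t.}\quad Ax'=Ax^*. \tag{2.1}$$
We write w.h.p. for "with probability tending to one". Constants $c,C>0$ do not depend on $N$.

The thresholding function is $G_\lambda(v)=\arg\min_s\{\frac12(s-v)^2+\lambda\rho(s)\}$. For TL1, by [25], it vanishes for $|v|\le t_\lambda$, and otherwise
$$G_\lambda(v)=\operatorname{sgn}(v)\Big\{\tfrac23(a+|v|)\cos\tfrac\varphi3-\tfrac{2a}3+\tfrac{|v|}3\Big\},\qquad \varphi=\arccos\Big(1-\tfrac{27\lambda a(a+1)}{2(a+|v|)^3}\Big).$$
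If $\lambda\le\frac{a^2}{2(a+1)}$ (subcritical), then $t_\lambda=\lambda(a+1)/a$ and $G_\lambda$ is continuous. Otherwise (supercritical), $t_\lambda=\sqrt{2\lambda(a+1)}-a/2$ and $G_\lambda$ jumps. For $l_p$, $G_\lambda$ always jumps.

### A. The Variational Formula

A *cost* is a measurable function $V(x,s)$ such that $V(x,0)$ is bounded and
$$|V(x,s)-V(x,s')|\le\omega(|s-s'|),$$
where $\omega$ is continuous, concave and non-decreasing, with $\omega(0)=0$. Put $V(h)=\sum_iV(x_i^*,h_i)$. By Jensen's inequality,
$$|V(h)-V(h')|\le N\omega(\|h-h'\|/\sqrt N). \tag{2.2}$$
The main example is $V_\rho(x,s)=\rho(x+s)-\rho(x)$, with $\omega=\rho$. For $\lambda>0$ define the convex function
$$f_{\lambda,x}(z)=\max_s\Big\{zs-\frac{s^2}{2\lambda}-V(x,s)\Big\}. \tag{2.3}$$
For $V_\rho$, the maximum is attained at $s=G_\lambda(x+\lambda z)-x$. Thus $f_{\lambda,x}$ is in closed form for TL1.

A *profile* is a non-decreasing step function $\gamma:[0,T)\to[0,\infty)$, where $T>0$ is part of the data. Let $\gamma=\gamma_l$ on $[\tau_{l-1},\tau_l)$, with $0=\tau_0<\dots<\tau_r=T$. For $F:\mathbb R^n\to\mathbb R$, set $F_r=F$ and
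$$F_{l-1}(z)=\frac1{\gamma_l}\log\mathbb E\exp\big(\gamma_lF_l(z+\sqrt{\tau_l-\tau_{l-1}}\,g)\big),\qquad\Psi_\gamma[F]=F_0(0). \tag{2.4}$$
Here $g$ is standard Gaussian, a step with $\gamma_l=0$ is a plain expectation, and the value $+\infty$ is allowed.

The functional $\Psi_\gamma$ is monotone in $F$ and additive over functions of separate coordinates. For convex $F$, Jensen's inequality shows that it does not decrease when $\gamma$ is increased or its interval is extended.

Next define
$$C_\gamma(\alpha,q)=\frac12\min_{w(0)>0}\Big\{q\,w(T)+\alpha\int_0^T\frac{d\tau}{w(\tau)}\Big\},\qquad w(\tau)=w(0)+\int_0^\tau\gamma. \tag{2.5}$$
This is a functional of Crisanti–Sommers type [6], and it makes sense for any bounded $\gamma\ge0$. The objective is strictly convex in $w(0)$, and its minimizer is characterized by
$$\alpha\int_0^Tw^{-2}\,d\tau=q. \tag{2.6}$$
Finally, put
$$\mathcal E_V(\alpha,q)=\sup_{\lambda>0,\ \gamma}\Big\{C_\gamma(\alpha,q)-\frac q{2\lambda}-\mathbb E_x\Psi_\gamma[f_{\lambda,x}]\Big\}, \tag{2.7}$$
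where $\gamma$ ranges over all profiles. This is non-decreasing in $\alpha$ and in $V$. We write $\mathcal E_\rho$ when $V=V_\rho$.

### B. Main Results

**Theorem 2.1.** *Let $V_1,\dots,V_d$ be costs with convex hull $\mathcal V$, and let $q>0$. Then, in probability,*
$$e_N(q):=\min_{Ah=0,\ \|h\|^2=qN}\ \max_j\frac{V_j(h)}N\ \longrightarrow\ \sup_{V\in\mathcal V}\mathcal E_V(\alpha,q).$$

**Theorem 2.2 (recovery of one signal).** *Let*
$$\alpha_c=\sup\{\alpha\in(0,1):\ \mathcal E_\rho(\alpha,q)<0\text{ for some }q>0\}.$$

1. *If $\alpha>\alpha_c$, then w.h.p. $x^*$ is the unique solution of (2.1).*
2. *If $\alpha<\alpha_c$, then w.h.p. every solution of (2.1) is at distance at least $c\sqrt N$ from $x^*$.*

**Theorem 2.3 (recovery of all sparse signals).** *Let $0<p<1$ and $k/N\to\varepsilon$. Put $V_t(s)=|s|^p-2(|s|^p-t)_+-2\varepsilon t$ and*
$$\alpha_s=\sup\{\alpha\in(0,1):\ \sup_{t\ge0}\mathcal E_{V_t}(\alpha,1)<0\},$$
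*with $\sup\emptyset=0$. The probability that $l_p$ minimization uniquely recovers every $k$-sparse vector tends to $1$ if $\alpha>\alpha_s$, and to $0$ if $\alpha<\alpha_s$.*

## III. Cascade Representation and Closed-Form Effect of a Measurement

### A. Known Facts

Let $\zeta:[0,q)\to[0,1)$ be a profile. The *Ruelle cascade* with parameter $\zeta$ is a random probability vector $(\nu_\sigma)$ on the leaves of a tree with one level for each step of $\zeta$. An initial step with value $0$ is an edge shared by all leaves.

The *overlap* $t(\sigma,\sigma')\in[0,q]$ is the time at which the paths to two leaves separate, and $t(\sigma,\sigma)=q$. The *cascade field* $y_\sigma\in\mathbb R^n$ is centered Gaussian and independent of $\nu$. Its coordinates are independent, each with covariance $t(\sigma,\sigma')$.

We use three facts, from [3], [18, Chapters 2 and 4] and [21, Chapter 14]. Let $F$ be continuous with $-C(1+|y|^2)\le F(y)\le C(1+|y|)$.

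**(C1)** $\mathbb E\log\sum_\sigma\nu_\sigma e^{F(y_\sigma)}=\Psi_\zeta[F]$. Given the field on the shared edge, the variance of this logarithm is bounded in terms of $\zeta$ alone.

**(C2)** Draw two leaves independently with probabilities proportional to $\nu_\sigma e^{F(y_\sigma)}$, and average over all randomness. Their overlap has distribution function $\zeta$ on $[0,q)$. Given the overlap, the two field paths agree up to that time and are conditionally independent afterwards. Each transition has density $\exp(\zeta_l(F_l-F_{l-1}))$ relative to the Gaussian one.

**(C3)** Let $(R_{\ell\ell'})_{\ell,\ell'\ge1}$ be a positive semidefinite random array with constant diagonal $q$, whose law is invariant under permutations of the indices. Suppose it satisfies the Ghirlanda–Guerra identities
$$n\,\mathbb E[\phi R_{1,n+1}^r]=\mathbb E\phi\ \mathbb ER_{12}^r+\sum_{\ell=2}^n\mathbb E[\phi R_{1\ell}^r]$$
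for all $n,r\ge1$ and all continuous functions $\phi$ of $(R_{\ell\ell'})_{\ell,\ell'\le n}$. Then $R_{12}\ge0$. Let $\zeta$ be its distribution function. If profiles $\zeta_n:[0,q)\to[0,1)$ converge weakly to $\zeta$, then the overlap arrays of leaves drawn from the cascades $\zeta_n$ converge in law to $R$.

We call an array as in (C3) a *$\zeta$-array*.

### B. One Measurement

For $b>0$ and a distribution function $\zeta$ on $[0,q]$, put
$$\chi(t)=\frac1b+\int_t^q\zeta,\qquad m(t)=\int_0^t\chi^{-2}. \tag{3.1}$$

**Lemma 3.1.** *For a cascade with parameter $\zeta$ and $F(y)=-b|y|^2/2$ on $\mathbb R^n$,*
$$\Psi_\zeta[F]=-\frac n2\int_0^q\frac{dt}{\chi(t)}.$$
*Under the law in (C2), given overlap $t$, the $n$ pairs $(y_i^1,y_i^2)$ are independent. They satisfy $b^2\mathbb Ey_i^1y_i^2=m(t)$ and $b^2\mathbb E(y_i^1)^2=m(q)$.*

*Proof.* The recursion and the transitions factor over coordinates, so take $n=1$. Let step $l$ be $[t_{l-1},t_l)$, with length $\Delta$, and put $\chi_l=\chi(t_l)$. Then $\chi_{l-1}=\chi_l+\zeta_l\Delta$. A Gaussian integral and backward induction give
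$$F_l(y)=-\frac{y^2}{2\chi_l}-\frac12\int_{t_l}^q\frac{dt}\chi.$$
The transition in (C2) from $y$ is therefore Gaussian, with mean $y\chi_l/\chi_{l-1}$ and variance $\Delta\chi_l/\chi_{l-1}$. So the field divided by $\chi$ is a martingale that starts at $0$ and ends at $by$. Its increments have variance $\Delta/(\chi_l\chi_{l-1})=m(t_l)-m(t_{l-1})$. ∎

### C. Passage to Gibbs Measures

Consider random Gibbs measures $\langle\cdot\rangle$ on countable sets whose points carry a vector $h\in\mathbb R^N$. For independent samples $h^1,h^2,\dots$, put $R_{\ell\ell'}=h^\ell\cdot h^{\ell'}/N$. Laws of arrays are taken under $\mathbb E\langle\cdot\rangle$.

Let $v_0(h)=\|h\|^2/N$, and let $v_1,\dots,v_d$ be further real statistics, with $d=0$ allowed. Put $\hat h=h/\sqrt{N+\|h\|^2}$. Let $g_r$ be independent centered Gaussian processes with covariances $(\hat h\cdot\hat h')^r$. For $u=(u_r)_{r\ge-d}\in[0,3]^\infty$, we add to the exponent of the Gibbs weight the standard perturbation
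$$W_u(h)=N^{2/3}\sum_{j=0}^du_{-j}\arctan v_j(h)+N^{1/3}\sum_{r\ge1}2^{-r}u_rg_r(h). \tag{3.2}$$
It changes $\mathbb E\log Z$ by $O(N^{2/3})$, where $Z$ is the normalizing constant. We write $\mathbb E_u$ for the uniform average over $[1,2]^\infty$.

**Lemma 3.2.** *Suppose that $\operatorname{Var}(\log Z)\le CN$ and $\mathbb E\langle v_j^2\rangle\le C$, uniformly in $u$. Let $\mathcal U_N\subset[1,2]^\infty$ have measure bounded below along a subsequence. Then there are $u_N\in\mathcal U_N$ and a further subsequence along which each $v_j$ converges in probability to a constant, and $R$ converges in law to a $\zeta$-array.*

The proof is in Appendix A.

**Lemma 3.3.** *Given the Gibbs measure and a possibly random covariance $U$, let $z$ be a centered Gaussian field with finitely many independent coordinates, each of covariance $U$. Suppose that the array $(R,U)$ converges in law. Then Gibbs averages of bounded continuous functions of finitely many $z(h^\ell)$ and $R_{\ell\ell'}$ converge jointly in law. The limit depends only on the limiting law of $(R,U)$.*

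*Proof.* Write a mixed moment of these averages using more samples, and integrate out $z$. The result is the expectation of a bounded continuous function of finitely many entries of $(R,U)$. ∎

By truncation, the lemma extends to continuous functions whose second moments are uniformly bounded. Expectations of logarithms and ratios of such averages converge when they are uniformly integrable.

A new row of $A$ gives a field $y(h)$ with covariance $R$. For finitely many new rows,
$$0\ge\log\langle e^{-b|y|^2/2}\rangle\ge-\frac b2\langle|y|^2\rangle,\qquad\frac{\langle|y|^ne^{-b|y|^2/2}\rangle}{\langle e^{-b|y|^2/2}\rangle}\le\langle|y|^n\rangle. \tag{3.3}$$
These bounds give uniform integrability when all moments of $R_{11}$ are bounded. In that case, if $R$ converges to a $\zeta$-array, the effect of new rows is the limit of the formulas of Lemma 3.1 along $\zeta_n\to\zeta$. Both $\chi$ and $m$ converge uniformly in this limit.

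## IV. An Escape Theorem for Non-Convex Sets

**Lemma 4.1.** *Let $\gamma$ be a profile on $[0,T)$ and let $\kappa>0$. Let $\xi\ge0$ be bounded and measurable on $[0,q]$, and put $X(t)=\kappa+\int_t^q\xi$. Then*
$$\alpha\int_0^q\frac{dt}{X(t)}+\int_0^q\!\!\int_0^T\max\{\xi(t),\gamma(\tau)\}\,d\tau\,dt\ \ge\ 2C_\gamma(\alpha,q)-\kappa T.$$

*Proof.* Let $w$ be the minimizer in (2.5). Define $\tau(t)$ by $t=\alpha\int_0^{\tau(t)}w^{-2}$, and write $\bar w(t)=w(\tau(t))$. Then $\tau'=\bar w^2/\alpha$, and $\tau(q)=T$ by (2.6).

Bound the maximum below by $\xi(t)$ when $\tau\le\tau(t)$, and by $\gamma(\tau)$ otherwise. After an integration by parts, the double integral is at least
$$\int_0^q\big[\xi(t)\tau(t)+w(T)-\bar w\big]dt=\int_0^q\frac{X\bar w^2}\alpha\,dt-\kappa T+qw(T)-\int_0^q\bar w\,dt.$$
Now use $\alpha/X+X\bar w^2/\alpha\ge2\bar w$ and $\int_0^q\bar w\,dt=\alpha\int_0^Tw^{-1}d\tau$. ∎

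Let $\mathbb S_q=\{h\in\mathbb R^N:\|h\|^2=qN\}$.

**Theorem 4.1.** *Let $\mathcal N\subset\mathbb S_q$ be non-empty and finite, with $\log|\mathcal N|\le CN$. Let $V:\mathcal N\to\mathbb R$ be deterministic, and put $F(z)=\max_{h\in\mathcal N}\{z\cdot h-V(h)\}$. For every profile $\gamma$ and every $\kappa>0$,*
$$\mathbb E\min_{h\in\mathcal N}\Big\{V(h)+\frac{\|Ah\|^2}{2\kappa}\Big\}\ge N\Big(C_\gamma(\alpha,q)-\frac{\kappa T}2\Big)-\Psi_\gamma[F]-o(N), \tag{4.1}$$
*uniformly in $\mathcal N$ and $V$.*

*Proof.* It suffices to treat an arbitrary sequence of pairs $(\mathcal N,V)$. An additional row raises the expected minimum by at most $q/(2\kappa)$. We may therefore replace $M$ by a Poisson variable of mean $\alpha N$.

*1) Interpolation.* Take $\beta>\max\gamma$ and put $b=\beta/\kappa$. Let $(\nu_\sigma,z_\sigma)$ be the cascade with parameter $\gamma/\beta$ on $[0,T)$ and its field in $\mathbb R^N$. For $\theta\in[0,1]$, let $A_\theta$ have a Poisson number of rows, with mean $\theta\alpha N$. Set
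$$\phi(\theta,u)=\frac1N\mathbb E\log\sum_{\sigma}\sum_{h\in\mathcal N}\nu_\sigma\exp\Big(-\beta V(h)-\frac b2\|A_\theta h\|^2+\beta\sqrt{1-\theta}\,z_\sigma\cdot h+W_u(h)\Big),$$
with $d=0$ in (3.2). Differentiating the Poisson weights and integrating by parts in $z$ gives
$$\partial_\theta\phi=\alpha\,\mathbb E\log\langle e^{-by^2/2}\rangle-\frac{\beta^2}2\big(Tq-\mathbb E\langle\tau_{12}R_{12}\rangle\big). \tag{4.2}$$
Here $y$ comes from a new row, and $\tau_{12}$ is the overlap of the two sampled leaves. This derivative is uniformly bounded.

*2) The derivative along a $\zeta$-array.* Fix $\theta$, and suppose that $R$ converges to a $\zeta$-array along some $u_N$. By Section III, the first term of (4.2) tends to $-\frac\alpha2\int_0^q\chi^{-1}$.

By (C2), $\tau_{12}$ has distribution function $\gamma/\beta$. The event $\{\tau_{12}>\tau,\ R_{12}>t\}$ has probability at most the smaller of the two marginal probabilities. Integration over $\tau$ and $t$ gives
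$$\liminf\big(Tq-\mathbb E\langle\tau_{12}R_{12}\rangle\big)\ge\int_0^q\!\!\int_0^T\max\{\zeta(t),\gamma(\tau)/\beta\}\,d\tau\,dt.$$
Lemma 4.1, with $\xi=\beta\zeta$ and $X=\beta\chi$, now yields
$$\limsup\partial_\theta\phi\le-\beta\big(C_\gamma(\alpha,q)-\kappa T/2\big). \tag{4.3}$$

*3) Averaging.* The bound (4.3) also holds for $\mathbb E_u\partial_\theta\phi$. Otherwise, along a subsequence, it would be violated by a fixed amount on sets $\mathcal U_N$ of measure bounded below. Lemma 3.2 applies by Appendix B, and this would contradict step 2.

Integrate over $\theta$, using Fatou's lemma. By (C1),
$$\phi(0,u)\le\frac\beta N\Psi_\gamma[F]+\frac{\log|\mathcal N|}N+o(1).$$
Also, $\phi(1,u)+o(1)$ is at least $-\beta/N$ times the left side of (4.1). Divide by $\beta$, let $N\to\infty$, and then let $\beta\to\infty$. ∎

**Theorem 4.2.** *Let $\mathcal T_N\subset\mathbb S_q$ be non-empty compact sets. Suppose that, for some profile $\gamma$,*
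$$\limsup\frac1N\Psi_\gamma\big[z\mapsto\max_{h\in\mathcal T_N}z\cdot h\big]<C_\gamma(\alpha,q).$$
*Then w.h.p. $\ker A\cap\mathcal T_N=\emptyset$.*

*Proof.* Let $3\delta$ be the gap, and choose $\kappa$ with $\kappa T/2<\delta$. Apply Theorem 4.1 with $V=0$ to an $\eta\sqrt N$-net $\mathcal N\subset\mathcal T_N$. The minimum has variance $O(N)$ by Appendix B. Hence w.h.p. $\|Ah\|^2\ge2\kappa\delta N$ on $\mathcal N$. Since $\|A\|\le3$ w.h.p., it suffices to take $9\eta^2<2\kappa\delta$. ∎

For $\gamma\equiv0$ we have $C_\gamma=\sqrt{\alpha qT}$, and Theorem 4.2 is the asymptotic form of Gordon's theorem.

*Proof of the lower bound in Theorem 2.1.* Fix $V\in\mathcal V$, $\lambda$ and $\gamma$. Let $\mathcal N$ be an $\eta\sqrt N$-net of $\mathbb S_q$, and let $J$ be the minimum in (4.1). By (2.3),
$$F(z)\le\sum_if_{\lambda,x_i^*}(z_i)+\frac{qN}{2\lambda}.$$
Apply Theorem 4.1 conditionally on $x^*$ and average. Since $\operatorname{Var}J=O(N)$, w.h.p.
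$$J/N\ge C_\gamma(\alpha,q)-\frac q{2\lambda}-\mathbb E_x\Psi_\gamma[f_{\lambda,x}]-\kappa T.$$
When $\|A\|\le3$, (2.2) gives $e_N(q)\ge J/N-\omega(\eta)-9\eta^2/(2\kappa)$. Let $\eta\to0$, then $\kappa\to0$, and optimize over $V,\lambda,\gamma$. ∎

Since $e_N(q)$ is bounded, it follows that $\mathcal E^*(q):=\sup_{V\in\mathcal V}\mathcal E_V(\alpha,q)$ is finite.

## V. The Matching Upper Bound

It remains to show that $\limsup\mathbb Ee_N(q)\le\mathcal E^*(q)$. Together with the lower bound and boundedness, this gives convergence in probability.

### A. A Lattice Model

Fix $\delta\in(0,1/8)$, and let $\omega$ be a common modulus of the costs. Put $v_j(h)=V_j(h)/N$ for $1\le j\le d$, and define
$$\Phi(v)=\frac1K\log\Big(\frac1d\sum_{j=1}^de^{Kv_j}\Big),\qquad Q(v_0)=\frac K2(v_0-q)^2,$$
$$H_N(h)=N\Phi(v)+NQ(v_0)+\frac{\|Ah\|^2}{2\kappa},\qquad Z_N(u)=\sum_{h\in\eta\mathbb Z^N}e^{-\beta H_N(h)+W_u(h)}.$$
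In $Z_N$ the number of rows is Poisson with mean $\alpha N$. We again write $b=\beta/\kappa$.

We choose $K$ large, then $\kappa$ small, then $\eta$ small, and finally $\beta$ large. We require
$$\kappa<\frac\alpha{2\sqrt{2K}},\qquad\omega(\eta)+\frac{\eta^2}\kappa\le\delta. \tag{5.1}$$
We also require that $Q(q_0)\le1$ imply $q_0>0$ and $\mathcal E^*(q_0)\le\mathcal E^*(q)+\delta$. This holds for large $K$ by Appendix C.

**Lemma 5.1.** *The parameters can be chosen so that, for large $N$ and all $u$,*
$$\Big|\frac{\mathbb E\log Z_N(u)}{\beta N}+\mathbb Ee_N(q)\Big|\le2\delta,\qquad\mathbb E\langle Q(v_0)\rangle\le8\delta.$$

*Proof.* First take exactly $M$ rows. W.h.p. the singular values of $A$ lie in $[c_\alpha,3]$, with $c_\alpha>0$. Then every $h$ is within $D\sqrt N$ of $\ker A\cap\mathbb S_q$, where
$$D=\frac{2\|Ah\|}{c_\alpha\sqrt N}+\frac{|v_0-q|}{\sqrt q}.$$
The last two terms of $H_N/N$ add up to at least $LD^2$, where $L\to\infty$ as $K\to\infty$ and $\kappa\to0$. By (2.2),
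$$H_N(h)/N\ge e_N(q)-\frac{\log d}K-\sup_{D\ge0}\{\omega(D)-LD^2\}.$$
Conversely, rounding a minimizer for $e_N(q)$ to the lattice gives
$$\min H_N/N\le e_N(q)+\omega(\eta)+C\eta^2(K+1/\kappa).$$
We can therefore arrange that $|\min H_N/N-e_N(q)|\le\delta$ w.h.p. Both quantities are bounded.

Minimizers of $H_N$ have bounded $v_0$, so one more row raises $\mathbb E\min H_N$ by $O(1)$. Passing to a Poisson number of rows thus costs $o(N)$. Moreover $\sum_he^{-H_N}\le e^{CN}$, so
$$\log\sum_he^{-\beta H_N}=-\beta\min H_N+O(N)$$
uniformly in $\beta\ge1$. The first claim follows for large $\beta$.

We can arrange the same claim for the sum $Z_N'$ in which $Q$ is replaced by $Q/2$. Jensen's inequality gives $\beta N\langle Q\rangle/2\le\log Z_N'-\log Z_N$, which proves the second claim. ∎

### B. Adding One Coordinate

Define
$$U_{\ell\ell'}=\frac{Ah^\ell\cdot Ah^{\ell'}}{\kappa^2N}.$$
Appendix B shows that Lemma 3.2 applies to $Z_N$. It also shows that, for every $c>0$ and large $N$,
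$$\mathbb E\big\langle\exp\big(c(U_{11}+R_{11}^2)\big)\big\rangle\le C_c, \tag{5.2}$$
uniformly in $u$ and in the number of rows.

**Theorem 5.1.** $\displaystyle\liminf_N\frac{\mathbb E_u\mathbb E\log Z_N(u)}{\beta N}\ge-\mathcal E^*(q)-11\delta.$

*Proof.* Put $\Delta_N(u)=\beta^{-1}(\mathbb E\log Z_{N+1}-\mathbb E\log Z_N)$ and $L_*=\liminf\mathbb E_u\Delta_N$. By summation, the left side of the theorem is at least $L_*$. In particular $L_*<\infty$.

*1) The increment.* We pass from $N$ to $N+1$ in two stages. First add a Poisson number of rows, with mean $\alpha$. Then add a coordinate $s$, a signal entry $x$ and a Gaussian column, and renormalize the matrix.

For a lower bound, restrict to $|s|\le B$. On this range, the deterministic part and the covariance of (3.2) change by $O_B(N^{-1/3})$ when $h$ is replaced by $(h,s)$ and $N$ by $N+1$. By Gaussian interpolation, we may keep the old perturbation at a cost $o(1)$.

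Let $\Lambda=\Phi+Q$, whose Hessian is bounded, and let $\xi=(s^2,V_1(x,s),\dots,V_d(x,s))$. The new measurement vector is $(\sqrt NAh+sg)/\sqrt{N+1}$, with $g$ standard Gaussian. Hence
$$\begin{aligned}H_{N+1}(h,s)-H_N(h)={}&\Lambda(v)+\nabla\Lambda(v)\cdot(\xi-v)+O(|\xi-v|^2/N)\\&-\frac N{N+1}\Big(\frac\kappa2U_{11}+s\,z(h)\Big)+\frac{s^2\|g\|^2}{2\kappa(N+1)}.\end{aligned} \tag{5.3}$$
Here $z(h)=-g\cdot Ah/(\kappa\sqrt N)$ is a Gaussian field with covariance $U$.

Taking $s=0$, and using Jensen's inequality and (5.2), shows that $\Delta_N(u)\ge-C$. By Markov's inequality, the sets $\{u:\Delta_N(u)\le L_*+\delta\}$ have measure bounded below along a subsequence. Choose $u_N$ in these sets by Lemma 3.2.

Along the resulting subsequence, $v$ tends to a constant vector $\bar v$. The array $R$ tends to a $\zeta$-array with diagonal $q_0=\bar v_0$. By Lemma 5.1, $Q(q_0)\le8\delta$. Define $\chi$ and $m$ by (3.1) on $[0,q_0]$, and put
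$$\tau(t)=\frac{\alpha\,m(t)}{\beta^2},\qquad T=\tau(q_0).$$
Extend $\tau$ to be constant on each side of $[0,q_0]$.

*2) The new rows.* By Lemmas 3.1 and 3.3, their contribution to $\Delta_N$ tends to
$$-\frac\alpha{2\beta}\int_0^{q_0}\frac{dt}\chi. \tag{5.4}$$
The Poisson laws with means $\alpha N$ and $\alpha(N+1)$ are at total variation distance $o(1)$. So these rows do not change any limit in law.

*3) The covariance of the new field.* We claim that, in $L^2$,
$$U_{12}-\tau(R_{12})\to0,\qquad U_{11}\to T. \tag{5.5}$$
Let $\langle\cdot\rangle^+$ and $\langle\cdot\rangle^{++}$ be the Gibbs measures reweighted by one and by two new rows, with fields $y$ and $\tilde y$. Since the rows form a Poisson process, the Mecke formula gives
$$\mathbb E\langle U_{12}\,\tau(R_{12})\rangle=\frac\alpha{\kappa^2}\mathbb E\langle y^1y^2\,\tau(R_{12})\rangle^+,$$
$$\mathbb E\langle U_{12}^2\rangle=\frac{\alpha^2}{\kappa^4}\mathbb E\langle y^1y^2\tilde y^1\tilde y^2\rangle^{++}+O(1/N).$$
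Note that $\alpha m/(\kappa b)^2=\tau$. By Lemmas 3.1 and 3.3, both expressions tend to $\int\tau^2d\zeta$. So does $\mathbb E\langle\tau(R_{12})^2\rangle$, which proves the first claim. The same computation with one sample gives $\mathbb E\langle U_{11}\rangle\to T$ and $\mathbb E\langle U_{11}^2\rangle\to T^2$.

*4) The new coordinate.* Put
$$V=\sum_{j=1}^d\partial_j\Phi(\bar v)V_j\in\mathcal V,\qquad\frac1{2\lambda}=Q'(q_0)+\frac\alpha{2\kappa}.$$
Since $|Q'(q_0)|\le\sqrt{2K}$, (5.1) gives $0<1/(2\lambda)<1/\kappa$. Convexity and $\Phi(0)=0$ give $\Phi(\bar v)-\nabla\Phi(\bar v)\cdot\bar v\le0$.

In (5.3), replace $v$, $U_{11}$ and $\|g\|^2/N$ by their constant limits. The negative of (5.3) is then at least
$$zs-\frac{s^2}{2\lambda}-V(x,s)+\frac{q_0}{2\lambda}-\frac{\alpha q_0}{2\kappa}-Q(q_0).$$
The bound (5.2) gives the uniform integrability needed for this replacement and for Lemma 3.3.

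Let profiles $\zeta_n$ tend to $\zeta$, and define $\tau_n,T_n$ from them as above. Define $\gamma_n$ and $\gamma$ by
$$\gamma_n(\tau_n(t))=\beta\zeta_n(t),\qquad\gamma(\tau(t))=\beta\zeta(t).$$
By (5.5) and (C3), the array $U$ has the same limit as the overlap arrays of the cascades $\gamma_n/\beta$.

Let $f^B_{\lambda,x}$ be (2.3) with $s$ restricted to $\eta\mathbb Z\cap[-B,B]$. Bound the sum over $s$ below by its largest term. Lemma 3.3, (C1) and (5.4) give
$$L_*+\delta\ge\liminf_n\mathbb E_x\Psi_{\gamma_n}[f^B_{\lambda,x}]+\frac{q_0}{2\lambda}-\Big(\frac{\alpha q_0}{2\kappa}+\frac\alpha{2\beta}\int_0^{q_0}\frac{dt}\chi\Big)-8\delta. \tag{5.6}$$

*5) Identification with (2.7).* Define $w(\tau(t))=\alpha/(\beta\chi(t))$. Differentiation gives
$$w'=\gamma,\qquad dt=\alpha w^{-2}d\tau,\qquad w(T)=\alpha/\kappa.$$
Thus (2.6) holds with $q_0$ in place of $q$, and the bracket in (5.6) equals $C_\gamma(\alpha,q_0)$.

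We have $T_n\to T$, and $\gamma_n\to\gamma$ at continuity points. Choose continuity points $0<r_1<\dots<r_J<T$ and a number $\delta'>0$. Let $\gamma^-$ be the profile on $[0,r_J)$ that equals $0$ before $r_1$ and $(\gamma(r_i)-\delta')_+$ on $[r_i,r_{i+1})$. For large $n$ we have $T_n>r_J$ and $\gamma_n\ge\gamma^-$ on $[0,r_J)$. So (5.6) remains true with $\gamma^-$ in place of $\gamma_n$.

Now let $B\to\infty$, by monotone convergence. Rounding $s$ at random to a neighboring lattice point, with its mean preserved, shows that
$$f^\infty_{\lambda,x}\ge f_{\lambda,x}-\omega(\eta)-\frac{\eta^2}{2\lambda}\ge f_{\lambda,x}-\delta.$$
By (2.7), we obtain
$$L_*\ge-\mathcal E^*(q_0)+C_{\gamma^-}(\alpha,q_0)-C_\gamma(\alpha,q_0)-10\delta.$$
Refine the points, with $r_1\to0$, $r_J\to T$ and $\delta'\to0$. The convex objectives in (2.5) converge locally uniformly, and the limit has a unique interior minimizer. Hence $C_{\gamma^-}\to C_\gamma$. Finally, $\mathcal E^*(q_0)\le\mathcal E^*(q)+\delta$. ∎

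Lemma 5.1 and Theorem 5.1 give $\limsup\mathbb Ee_N(q)\le\mathcal E^*(q)+13\delta$. Since $\delta$ is arbitrary, Theorem 2.1 is proved.

Rescaling $h$ in (2.2) shows that $|e_N(q)-e_N(q')|\le\omega(|\sqrt q-\sqrt{q'}|)$. The convergence is therefore uniform for $q$ in compact subsets of $(0,\infty)$.

## VI. Exact Recovery Theory

**Lemma 6.1.** *Suppose that a random variable $s$, defined jointly with $x$, satisfies $\mathbb Es^2=q$ and $\mathbb EV(x,s)\le-c<0$. Then, for $\alpha'<\alpha$,*
$$\mathcal E_V(\alpha',q)+c\le\Big(1-\frac{\alpha-\alpha'}{2\alpha}\Big)\big(\mathcal E_V(\alpha,q)+c\big).$$
*In particular, $\mathcal E_V(\alpha',q)\ge0$ implies $\mathcal E_V(\alpha,q)>0$.*

*Proof.* Fix $\lambda,\gamma$ for which the expression $E(\alpha)$ in braces in (2.7) is finite. Let $w$ be the minimizer at $\alpha$, and put $I=\alpha\int_0^Tw^{-1}$. By (2.6), $qw(0)\le I$.

Bound $f_{\lambda,x}$ below by the affine function of slope $s$ in (2.3), and use $\Psi_\gamma[z\mapsto sz]=\frac{s^2}2\int\gamma$. This gives
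$$E(\alpha)\le\tfrac12\big(qw(0)+I\big)-c\le I-c.$$
Using the same $w$ at $\alpha'$ gives $E(\alpha')\le E(\alpha)-\frac{\alpha-\alpha'}{2\alpha}I$. Combine the two inequalities and take suprema. ∎

The hypothesis holds for $V_\rho$ and every $q$. If $q\le\mathbb Ex^2$, take $s=-x\sqrt{q/\mathbb Ex^2}$. Otherwise take $s=-x+s'$, where $s'$ is independent and symmetric, with values in $\{0,\pm L\}$ and $\mathbb Es'^2=q-\mathbb Ex^2$. For large $L$, $\mathbb E\rho(s')$ is as small as we wish.

**Lemma 6.2.** $\alpha_c\ge\varepsilon$.

*Proof.* Let $\alpha<\varepsilon$. Choose $\delta$ with $\mathbb P(\delta\le|x|\le1/\delta)>\alpha$, and let $S$ be the corresponding index set of $x^*$. W.h.p. $|S|-M\ge cN$. Consider the polytope of null vectors supported on $S$ with $\|h\|_\infty\le\delta$. Any vertex $h$ of it has at least $cN$ entries equal to $\pm\delta$.

Strict concavity of $\rho$ on $[0,\infty)$ gives $V_\rho(h)+V_\rho(-h)\le-c'N$. Also $\|h\|^2/N\in[c\delta^2,\delta^2]$. By Theorem 2.1, $\mathcal E_\rho(\alpha,q)<0$ for some $q$. ∎

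### A. Proof of Theorem 2.2

Let $\alpha<\alpha_c$. By monotonicity in $\alpha$ and Theorem 2.1, w.h.p. some feasible point has penalty at most $P(x^*)-cN$. Part 2 then follows from (2.2).

Now let $\alpha>\alpha_c$. We show that w.h.p. $V_\rho(h)>0$ for every non-zero $h\in\ker A$. Write $\sigma=\|h\|/\sqrt N$.

*1) Intermediate $\sigma$.* For $\alpha'\in(\alpha_c,\alpha)$ we have $\mathcal E_\rho(\alpha',q)\ge0$ for all $q$. By Lemma 6.1, $\mathcal E_\rho(\alpha,q)>0$ for all $q$. Uniform convergence settles every compact range of $\sigma$ in $(0,\infty)$.

*2) Large $\sigma$.* By Lemma 6.2 we can fix $\alpha_1\in(\varepsilon,\alpha)$. For some $c_1>0$, w.h.p.
$$\|Ah'\|\ge c_1\|h'\|\quad\text{whenever }\|h'\|_0\le\alpha_1N. \tag{6.1}$$
Indeed, these unit vectors have a $c_1$-net of size at most $2^N(3/c_1)^{\alpha_1N}$. Each net point satisfies $\|Ah'\|\le4c_1$ with probability at most $(Cc_1)^M$. A union bound and $\|A\|\le3$ give (6.1) for small $c_1$.

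Choose $L$ with $\alpha_1\rho(L)>\mathbb E\rho(x)$. This is possible because $\mathbb E\rho(x)$ is finite and at most $\varepsilon\sup\rho$. W.h.p. every feasible $x'$ with $P(x')\le P(x^*)$ has at most $\alpha_1N$ entries larger than $L$ in magnitude. By (6.1), these entries have norm at most $3(\|x^*\|+L\sqrt N)/c_1$. Hence $V_\rho(h)\le0$ forces $\sigma\le C$.

*3) Small $\sigma$, for $l_p$.* Choose $c_2$ with $c_2(1+3/c_1)<1$. By (6.1), every non-zero null vector has more than $\alpha_1N$ entries of size at least $c_2\sigma$. So the entries off the support of $x^*$ contribute at least $c_3N\sigma^p$ to $V_\rho(h)$.

The entries with $|x_i^*|\ge\delta$ contribute at least $-\delta^{p-1}N\sigma$. Let $\nu$ be the fraction of indices with $0<|x_i^*|<\delta$. By Hölder's inequality, these contribute at least $-\nu^{1-p/2}N\sigma^p$. Choose $\delta$ so that w.h.p. $\nu^{1-p/2}<c_3/2$. Then $V_\rho(h)>0$ for all $\sigma$ below a positive constant.

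*4) Small $\sigma$, for TL1.* Consider the cost
$$D(x,s)=\rho'(x)s\quad(x\ne0),\qquad D(0,s)=\rho'(0+)|s|.$$
Since $\rho(s)+(a+1)s^2/a^2$ is convex,
$$V_\rho(h)\ge D(h)-(a+1)\|h\|^2/a^2. \tag{6.2}$$
In the other direction, $V_\rho(x,s)\le D(x,s)$ unless $0<|x|<|s|$. In that case the difference is at most $2\rho'(0+)|s|$.

For $h\in\mathbb S_1$ and $t>0$, the exceptional indices of $th$ have $0<|x_i^*|\le\sqrt t$ or $|h_i|>t^{-1/2}$. By the Cauchy–Schwarz inequality, w.h.p. for all such $h$,
$$V_\rho(th)\le tD(h)+2\rho'(0+)\,tN\sqrt{\mathbb P(0<|x|\le\sqrt t)+2t}.$$
By Theorem 2.1, $\mathcal E_D(\alpha',1)<0$ would thus imply $\mathcal E_\rho(\alpha',t^2)<0$ for small $t$. Therefore $\mathcal E_D(\alpha',1)\ge0$.

Lemma 6.1, with $s=-\operatorname{sgn}(x)/\sqrt\varepsilon$, gives $\mathcal E_D(\alpha,1)>0$. By Theorem 2.1 and homogeneity, w.h.p. $D(h)\ge cN\sigma$ on $\ker A$. Now (6.2) gives $V_\rho(h)>0$ for all $\sigma$ below a positive constant. ∎

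### B. Proof of Theorem 2.3

By the null space criterion [12], every $k$-sparse vector is uniquely recovered if and only if
$$\|h\|_p^p-2\max_{|S|=k}\|h_S\|_p^p>0\quad\text{for all }h\in\ker A\cap\mathbb S_1. \tag{6.3}$$
We have
$$\max_{|S|=k}\|h_S\|_p^p=\min_{t\ge0}\Big\{kt+\sum_i(|h_i|^p-t)_+\Big\}.$$
The left side of (6.3) is therefore $\max_{t\ge0}V_t(h)+o(N)$, uniformly on $\mathbb S_1$. This maximum is attained in $[0,2/\varepsilon]$.

The costs $V_t$ are uniformly Lipschitz in $t$. They are also concave in $t$, so each convex combination of them is bounded above by a single $V_t$. Apply Theorem 2.1 on finer and finer grids of $t$. It follows that the minimum of the left side of (6.3), divided by $N$, converges to $\sup_t\mathcal E_{V_t}(\alpha,1)$.

This limit is negative for $\alpha<\alpha_s$. Let $s=\varepsilon^{-1/2}$ with probability $\varepsilon$, and $s=0$ otherwise. Then $\mathbb EV_t(s)\le-\varepsilon^{1-p/2}$ for every $t$. Lemma 6.1 thus applies uniformly in $t$, and the limit is positive for $\alpha>\alpha_s$. ∎

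**Remark 6.1.** Uniform recovery by $l_1$ implies uniform recovery by $\rho$ [12]. So $\alpha_c\to0$ as $\varepsilon\to0$, by [8].

For dense signals, the global non-convex minimizer can be worse than $l_1$. A uniformly random null vector gives $\mathcal E_\rho(\alpha,q)\le\mathbb E\rho(x+\sqrt q\,g)-\mathbb E\rho(x)$. If the non-zero entries are $\pm1$, this is negative for a fixed small $q$ and all $\varepsilon$ near $1$. Then $\alpha_c=1$, while the $l_1$ threshold is below $1$.

## VII. Supercritical Thresholding and Gordon's Bound

Restricting (2.7) to $\gamma\equiv0$ gives the bound of Gordon's comparison,
$$\mathcal E^0_\rho(\alpha,q)=\sup_{\lambda,T>0}\Big\{\sqrt{\alpha qT}-\frac q{2\lambda}-\mathbb Ef_{\lambda,x}(\sqrt T\,g)\Big\}. \tag{7.1}$$
The next result is an instability of de Almeida–Thouless type [7], caused by the jump of the thresholding function.

**Theorem 7.1.** *Suppose that $\mathcal E^0_\rho(\alpha,q)\ge0$.*

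1. *The supremum in (7.1) is attained. If $G_\lambda$ is discontinuous at a maximizer, then $\mathcal E_\rho(\alpha,q)>\mathcal E^0_\rho(\alpha,q)$. For TL1 this is the case $\lambda>\frac{a^2}{2(a+1)}$.*
2. *For $l_p$, if the hypothesis holds for all $q$ and $\alpha>\varepsilon$, then $\alpha_c<\alpha$.*

*Proof.* 1) Test (2.3) with the variable $s$ of Lemma 6.1, and with $s=z\sqrt{q/T}$, $s=0$ and $s=\lambda z$. The expression in (7.1) is then bounded above by each of
$$\sqrt{\alpha qT}-c,\qquad\rho(\sqrt q)-(1-\sqrt\alpha)\sqrt{qT},$$
$$\sqrt{\alpha qT}-\frac q{2\lambda},\qquad\sqrt{\alpha qT}-\frac{\lambda T}2+\rho(\lambda\sqrt T).$$
Maximizing sequences therefore stay in a compact subset of $(0,\infty)^2$. Let $(\lambda,T)$ be a maximizer, let $B$ be a Brownian motion, and write $f=f_{\lambda,x}$. Stationarity in $\lambda$ gives $\mathbb Ef'(B_T)^2=q$.

Take $\gamma=\mu\mathbf 1_{[T-\delta,T)}$ and differentiate at $\mu=0+$. By (2.5) and (2.6),
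$$\partial_\mu C_\gamma=\frac{q\delta}2-\frac{q\delta^2}{4T}.$$
Since $|f'(z)|\le C(1+|z|)$ uniformly in $x$, we may differentiate (2.4) under the expectation. The Clark–Ocone formula gives
$$\begin{aligned}\partial_\mu\mathbb E_x\Psi_\gamma[f]&=\frac12\mathbb E\operatorname{Var}\big(f(B_T)\mid B_{T-\delta},x\big)\\&=\frac12\int_{T-\delta}^T\Big[q-\mathbb E\operatorname{Var}\big(f'(B_T)\mid B_\tau,x\big)\Big]d\tau.\end{aligned}$$
The function $f'(z)=G_\lambda(x+\lambda z)-x$ is non-decreasing and has a jump of fixed size. The last conditional variance is therefore bounded below when $B_\tau$ is within $\sqrt{T-\tau}$ of the jump. For $\tau\ge T/2$, this event has probability at least $c\sqrt{T-\tau}$.

Thus the derivative of the objective in (2.7) is at least $c'\delta^{3/2}-q\delta^2/(4T)$. This is positive for small $\delta$.

2) By part 1, $\mathcal E_\rho(\alpha,q)>0$ for every $q$. Steps 2 and 3 of Section VI-A use only $\alpha>\varepsilon$. Apply them at some $\alpha_2\in(\varepsilon,\alpha)$. They give a compact interval in $(0,\infty)$ outside which $\mathcal E_\rho(\alpha',q)\ge0$ for all $\alpha'\ge\alpha_2$.

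By (2.7), $\mathcal E_\rho$ is lower semicontinuous in $(\alpha,q)$. So it remains positive on this interval for some $\alpha'\in(\alpha_2,\alpha)$. Hence $\alpha_c\le\alpha'$. ∎

The upper bound on $T$ above shows that the condition "$\mathcal E^0_\rho(\alpha,q)\ge0$ for all $q$" is closed in $\alpha\in(0,1)$. Hence the $l_p$ threshold given by (7.1) is strictly larger than $\alpha_c$ whenever it lies in $(\varepsilon,1)$.

## VIII. Conclusion

We have determined the Gaussian phase transition of TL1 and $l_p$ minimization at linear sparsity, and the uniform recovery threshold of $l_p$. Both follow from one variational formula for separable costs on a random null space. For TL1, its scalar input is in closed form. When the optimal parameter in Gordon's bound is supercritical, non-zero profiles are needed.

The thresholds are exact but variational, and we have not evaluated them numerically. They concern global minimizers. It remains open how close iterative thresholding algorithms can come to them, and whether they persist for over-sampled cosine matrices.

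## Appendix A. Proof of Lemma 3.2

We follow [18, Section 3.2]. Fix $r$, and let $Y_r=\partial W_u/\partial u_r$. The function $\psi(u_r)=\log Z$ is convex, with $\psi'=\langle Y_r\rangle$. We have $|\mathbb E\psi'|\le CN^{2/3}$, by Gaussian integration by parts when $r\ge1$. Hence
$$\int_1^2\mathbb E\langle(Y_r-\langle Y_r\rangle)^2\rangle\,du_r=\mathbb E\psi'(2)-\mathbb E\psi'(1)\le CN^{2/3}.$$
Compare $\psi'$ with its difference quotients of width $\delta\le1$, and use the variance bound. This gives
$$\int_1^2\mathbb E|\psi'-\mathbb E\psi'|\,du_r\le C\big(\delta N^{2/3}+\sqrt N/\delta\big).$$
Take $\delta=N^{-1/12}$, and put $d_r(u)=N^{-2/3}\mathbb E\langle|Y_r-\mathbb E\langle Y_r\rangle|\rangle$. Then $\mathbb E_ud_r\to0$. We can therefore choose $u_N\in\mathcal U_N$ with $\sum_r2^{-r}\min\{1,d_r(u_N)\}\to0$.

For $r\le0$, this and tightness make each $v_j$ converge to a constant along a subsequence. For $r\ge1$, write $\hat R_{\ell\ell'}=\hat h^\ell\cdot\hat h^{\ell'}$. For a bounded function $\phi$ of the overlaps of $n$ samples, integration by parts gives
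$$\mathbb E\langle\phi\,Y_r(h^1)\rangle=N^{2/3}4^{-r}u_r\,\mathbb E\Big\langle\phi\Big(\sum_{\ell=1}^n\hat R_{1\ell}^r-n\hat R_{1,n+1}^r\Big)\Big\rangle.$$
The left side equals $\mathbb E\langle\phi\rangle\,\mathbb E\langle Y_r\rangle+o(N^{2/3})$. Since $R_{11}$ tends to a constant $q_0$, the diagonal terms cancel and $\hat R-R/(1+q_0)\to0$. Every subsequential limit of $R$ thus satisfies the identities in (C3). ∎

## Appendix B. Variance and Moment Bounds

*1) Proof of (5.2).* The term $h=0$ gives $Z_N\ge e^{-CN}$. Also,
$$H_N\ge cN(U_{11}+R_{11}^2)-CN,\qquad\mathbb Ee^{W_u(h)}\le e^{CN^{2/3}}.$$
Summing over the lattice gives $\mathbb E\langle e^{\beta H_N/2}\rangle\le e^{CN}$. Jensen's inequality, with a power of order $1/N$, yields (5.2). This also controls the other statistics, since $|v_j|\le C(1+R_{11})$.

*2) Variance of $\log Z$.* We add the conditional variances of the independent sources of randomness.

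- *Rows.* By (3.3), the effect of one more row has second moment at most $C\,\mathbb E\langle R_{11}^2\rangle$. The Poisson Poincaré inequality gives $O(N)$.
- *Gaussian terms.* The Gaussian Poincaré inequality gives $O(N)$ for the processes $g_r$ and for the field on the shared edge.
- *The rest of the cascade.* This gives $O(1)$, by (C1).
- *The signal.* Resampling $x_i^*$ lowers $\log Z$ by at most $C\langle1+|h_i|\rangle$. The one-sided Efron–Stein inequality gives $O(N)$.

*3) Variance of the minimum in (4.1).* Let $h$ be a minimizer. Replacing a row by an independent copy $a'$ raises the minimum by at most $(a'\cdot h)^2/(2\kappa)$. For a separable cost, resampling $x_i^*$ raises it by at most $C(1+|h_i|)$. The one-sided Efron–Stein inequality gives variance $O(N)$.

## Appendix C. Dependence of $\mathcal E_V$ on $q$

We show that, for $\theta>0$ and $\delta=\omega(|\theta-1|)$,
$$\mathcal E_V(\alpha,\theta^2q)\le\mathcal E_V(\alpha,q)+(1+q)\delta.$$
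Given $\lambda$ and $\gamma$, put $\tilde\gamma(\tau)=\gamma(\tau/\theta^2)$ on $[0,\theta^2T)$, and define $\tilde\lambda$ by
$$\frac1{2\tilde\lambda}=\frac{\theta^2}{2\lambda}+\delta.$$
The substitution $\tilde w(\tau)=\theta^2w(\tau/\theta^2)$ shows that $C_\gamma(\alpha,\theta^2q)=C_{\tilde\gamma}(\alpha,q)$.

Concavity of $\omega$ gives $V(x,\theta s)\le V(x,s)+\delta(1+s^2)$. Therefore $f_{\lambda,x}(z)\ge f_{\tilde\lambda,x}(\theta z)-\delta$, and so
$$\Psi_\gamma[f_{\lambda,x}]\ge\Psi_{\tilde\gamma}[f_{\tilde\lambda,x}]-\delta.$$
Substituting these relations in (2.7) proves the claim. ∎

## References

[1] M. Aizenman, R. Sims and S. Starr, *Extended variational principle for the Sherrington–Kirkpatrick spin-glass model*, Phys. Rev. B, 68:214403, 2003.

[2] D. Amelunxen, M. Lotz, M. McCoy and J. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference, 3:224–294, 2014.

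[3] E. Bolthausen and A.-S. Sznitman, *On Ruelle's probability cascades and an abstract cavity method*, Comm. Math. Phys., 197:247–276, 1998.

[4] R. Chartrand and V. Staneva, *Restricted isometry properties and nonconvex compressive sensing*, Inverse Problems, 24:035020, 2008.

[5] H.-B. Chen and J.-C. Mourrat, *On the free energy of vector spin glasses with non-convex interactions*, arXiv:2311.08980.

[6] A. Crisanti and H.-J. Sommers, *The spherical p-spin interaction spin glass model: the statics*, Z. Phys. B, 87:341–354, 1992.

[7] J. de Almeida and D. Thouless, *Stability of the Sherrington–Kirkpatrick solution of a spin glass model*, J. Phys. A, 11:983–990, 1978.

[8] D. Donoho, *High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension*, Discrete Comput. Geom., 35:617–652, 2006.

[9] D. Donoho and J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, J. Amer. Math. Soc., 22:1–53, 2009.

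[10] S. Franz and M. Leone, *Replica bounds for optimization problems and diluted spin systems*, J. Stat. Phys., 111:535–564, 2003.

[11] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math., 1317:84–106, 1988.

[12] R. Gribonval and M. Nielsen, *Highly sparse representations from dictionaries are unique and independent of the sparseness measure*, Appl. Comput. Harmon. Anal., 22:335–355, 2007.

[13] X. Gu, A. Sakata and T. Obuchi, *Perfect reconstruction of sparse signals using nonconvexity control and one-step RSB message passing*, arXiv:2512.17426.

[14] F. Guerra, *Broken replica symmetry bounds in the mean field spin glass model*, Comm. Math. Phys., 233:1–12, 2003.

[15] Y. Kabashima, T. Wadayama and T. Tanaka, *A typical reconstruction limit for compressed sensing based on $L_p$-norm minimization*, J. Stat. Mech., L09003, 2009.

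[16] S. X. Liu, T. Adhikari and P. Pandit, *Precise asymptotics of non-convex M-estimators*, arXiv:2611.30798.

[17] J.-C. Mourrat, *Nonconvex interactions in mean-field spin glass models*, Probab. Math. Phys., 2:281–339, 2021.

[18] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013. See also *The Parisi ultrametricity conjecture*, Ann. of Math., 177:383–393, 2013.

[19] A. Sakata and T. Obuchi, *Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control*, arXiv:1902.07436.

[20] M. Stojnic, *Lifting $\ell_q$-optimization thresholds*, arXiv:1306.3976.

[21] M. Talagrand, *Mean Field Models for Spin Glasses, Volume II*, Springer, 2011. See also *The Parisi formula*, Ann. of Math., 163:221–263, 2006.

[22] M. Vilucchio et al., *Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula*, arXiv:2502.20003.

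[23] M. Wang, W. Xu and A. Tang, *On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$*, IEEE Trans. Inform. Theory, 57:7255–7278, 2011.

[24] S. Zhang and J. Xin, *Minimization of transformed $L_1$ penalty: theory, difference of convex function algorithm, and robust application in compressed sensing*, arXiv:1411.5735.

[25] S. Zhang and J. Xin, *Minimization of transformed $L_1$ penalty: closed form representation and iterative thresholding algorithms*, arXiv:1412.5240.

[26] L. Zheng, A. Maleki, H. Weng, X. Wang and T. Long, *Does $\ell_p$-minimization outperform $\ell_1$-minimization?*, arXiv:1501.03704.
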